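# A Short Analysis of the Learning Dynamics of Competing Adaptive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competing diffusion lets two teams of agents play a stochastic game using only local exchanges. The main theorem of Vlaski and Sayed states that, after a short transient, the iterates obey the centralized recursion up to a gradient perturbation of mean square $O(\mu^2)$, where $\mu$ is the step-size. We prove this for the team centroids with a single contraction estimate, which replaces the separate analyses of within-team consensus and cross-team learning. The theorem is printed for individual agents, and in that form it is false in general. A second use of the same estimate proves the printed form in exactly the cases where it is true, and identifies the missing noise term in all others.

## 1. Introduction

### 1.1. Problem Formulation

A set $\mathcal N$ of $K$ agents is split into teams $\mathcal N^{(1)}$ and $\mathcal N^{(2)}$ of sizes $K_1$ and $K_2$. Team $t$ controls $w^{(t)}\in\mathbb R^M$, and its opponent is denoted by $t'$. Writing $z=(w^{(1)};w^{(2)})$, team $t$ seeks to minimize the possibly non-convex cost

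$$J^{(t)}(z)=\frac1{K_t}\sum_{k\in\mathcal N^{(t)}}J_k^{(t)}(z),\qquad J_k^{(t)}(z)=\mathbb E\,Q(z;\boldsymbol x_k^{(t)}).$$

Gradients of $J_k^{(t)}$ are taken in $w^{(t)}$. At time $i$, agent $k$ has a stochastic approximation $\widehat{\nabla J}{}_{k,i}^{(t)}$ of its own gradient, and it keeps a copy $\boldsymbol z_{k,i}=(\boldsymbol w_{k,i}^{(1)};\boldsymbol w_{k,i}^{(2)})$ of both actions.

For $k\in\mathcal N^{(t)}$, define the perturbation $\boldsymbol d_{k,i}$ by

$$\boldsymbol w_{k,i}^{(t)}=\boldsymbol w_{k,i-1}^{(t)}-\frac{\mu}{K_t}\sum_{\ell\in\mathcal N^{(t)}}\widehat{\nabla J}{}_{\ell,i}^{(t)}(\boldsymbol z_{\ell,i-1})-\mu\boldsymbol d_{k,i}.\tag{1}$$

Theorem 1 of [1] asserts that competing diffusion satisfies

$$\mathbb E\|\boldsymbol d_{k,i}\|^2=O(\mu^2)\quad\text{for all } i\ge i^o,\quad\text{where } i^o=o(\mu^{-1}).\tag{2}$$

The formula in [1] uses $k$ both as the free index and as the summation index. The gradients in (1) might therefore also be read as evaluated at $\boldsymbol z_{k,i-1}$, and we cover both readings.

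The discussion in [1], and the argument given there, support the corresponding statement for the team centroids. We prove that statement in full. For individual agents, (2) cannot be proved without qualification, because Section 4 gives a counterexample. We prove a necessary and sufficient condition for (2), and a corrected form that needs no such condition.

### 1.2. Related Works

The theorem in [1] is deduced from two lemmas, one on agreement within a team and one on estimation of the opponent. Both proofs are omitted there. The closest later treatment is that of Zhao, Cai and Sayed [2, Lemmas 2 and 3], who devote three appendices to consensus bounds and a centroid recursion for two variants of the algorithm. They allow left-stochastic weights and bounded gradient disagreement, which is more general than [1], and they require a sufficiently small step-size. Stability and steady-state performance are studied in [3, 4], and the bias in quadratic games in [5]. We compare with the stated results of these works and use none of them.

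Our tools are classical. Contraction of the diameter under a stochastic matrix goes back to Markov, Doeblin and Dobrushin; see [6, 7]. Treating bounded gradients as inputs to an averaging recursion follows [8]. Describing one-way information flow by a single reducible matrix follows [9], a connection already noted in [1]. Subtracting consecutive iterations is familiar from [10], and the resulting recursion has the form used in gradient tracking [11].

The simplification comes from measuring the diameter of *all $K$ copies of one action*, whichever team holds them. One estimate then gives both lemmas' $O(\mu^2)$ bounds, so the within-team error never has to be passed through a second, cross-team recursion. The estimate uses only the triangle inequality, with no eigenvalues or matrix decompositions, and it holds for every $\mu\in(0,1)$.

## 2. Algorithm Description

### 2.1. Network Model

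Team $t$ combines copies of its own action with weights $A^{(t)}=[a_{\ell k}^{(t)}]\in\mathbb R^{K_t\times K_t}$. It combines copies of the opposing action with weights $A^{(t't)}=[a_{\ell k}^{(t't)}]\in\mathbb R^{K\times K_t}$. All weights are non-negative, and a positive entry $(\ell,k)$ is a link from $\ell$ to $k$.

**Assumption 1 (Connectivity).** *For each $t$, the matrix $A^{(t)}$ is primitive and doubly-stochastic, and the columns of $A^{(t't)}$ sum to one. Every agent of $\mathcal N^{(t)}$ can be reached from $\mathcal N^{(t')}$ along links of $A^{(t't)}$.*

The last condition follows from the network model of [1, Sec. 2.1], where $A^{(t't)}$ contains the team's strongly connected graph and at least one link from the opponent. Some such condition is needed, since an agent with $a_{kk}^{(t't)}=1$ never revises its estimate.

### 2.2. Competing Diffusion

For $i\ge1$, each agent $k\in\mathcal N^{(t)}$ runs the recursions of [1]:

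$$\boldsymbol w_{k,i}^{(t)}=\sum_{\ell\in\mathcal N^{(t)}}a_{\ell k}^{(t)}\Big(\boldsymbol w_{\ell,i-1}^{(t)}-\mu\widehat{\boldsymbol g}_{\ell,i}\Big),\qquad \widehat{\boldsymbol g}_{\ell,i}\triangleq\widehat{\nabla J}{}_{\ell,i}^{(t)}(\boldsymbol z_{\ell,i-1}),\tag{3}$$

$$\boldsymbol w_{k,i}^{(t')}=\sum_{\ell\in\mathcal N}a_{\ell k}^{(t't)}\boldsymbol w_{\ell,i-1}^{(t')}.\tag{4}$$

The initial values are arbitrary square-integrable vectors that do not depend on $\mu$.

## 3. Convergence Analysis

The centroid of team $t$ is $\boldsymbol w_{c,i}^{(t)}=\frac1{K_t}\sum_{k\in\mathcal N^{(t)}}\boldsymbol w_{k,i}^{(t)}$, and we set $\boldsymbol z_{c,i}=(\boldsymbol w_{c,i}^{(1)};\boldsymbol w_{c,i}^{(2)})$. Since $A^{(t)}$ is doubly-stochastic, averaging (3) gives

$$\boldsymbol w_{c,i}^{(t)}=\boldsymbol w_{c,i-1}^{(t)}-\frac\mu{K_t}\sum_{\ell\in\mathcal N^{(t)}}\widehat{\boldsymbol g}_{\ell,i}.\tag{5}$$

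The remaining assumptions are those of [1].

**Assumption 2 (Smoothness).** *Each $\widehat{\nabla J}{}_{k,i}^{(t)}$ is $\delta$-Lipschitz in $w^{(1)}$ and $\delta$-Lipschitz in $w^{(2)}$. Moreover, $\|\nabla J_k^{(t)}(z)\|\le G$ for all $z$.*

**Assumption 3 (Gradient noise).** *Let $\mathcal F_{i-1}$ be the history up to time $i-1$. For $k\in\mathcal N^{(t)}$, put $\boldsymbol g_{k,i}=\nabla J_k^{(t)}(\boldsymbol z_{k,i-1})$ and $\boldsymbol s_{k,i}=\widehat{\boldsymbol g}_{k,i}-\boldsymbol g_{k,i}$. For any initialization,*

$$\mathbb E\{\boldsymbol s_{k,i}\mid\mathcal F_{i-1}\}=0,\qquad\mathbb E\{\|\boldsymbol s_{k,i}\|^2\mid\mathcal F_{i-1}\}\le\sigma^2.$$

In particular, $\nabla J_k^{(t)}(z)=\mathbb E\,\widehat{\nabla J}{}_{k,1}^{(t)}(z)$ for deterministic $z$, so the true gradients are also $\delta$-Lipschitz in each action.

For a random vector, write $|\boldsymbol y|=(\mathbb E\|\boldsymbol y\|^2)^{1/2}$. For a finite collection $\boldsymbol y=(\boldsymbol y_k)$ of random vectors, define its size and its diameter by

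$$|\boldsymbol y|=\max_k|\boldsymbol y_k|,\qquad D(\boldsymbol y)=\max_{k,\ell}|\boldsymbol y_k-\boldsymbol y_\ell|\le2|\boldsymbol y|.$$

Both satisfy the triangle inequality. Matrices act by $(P\boldsymbol y)_k=\sum_\ell p_{k\ell}\boldsymbol y_\ell$. Any two convex combinations of the entries lie within one diameter of each other:

$$\Big|\sum_k\alpha_k\boldsymbol y_k-\sum_\ell\beta_\ell\boldsymbol y_\ell\Big|=\Big|\sum_{k,\ell}\alpha_k\beta_\ell(\boldsymbol y_k-\boldsymbol y_\ell)\Big|\le D(\boldsymbol y).\tag{6}$$

**Lemma 1 (Perturbed averaging).** *Let $P$ be a row-stochastic matrix, some power of which has a positive column. For every sufficiently large integer $n$, depending only on $P$, any recursion $\boldsymbol y_j=P\boldsymbol y_{j-1}+\boldsymbol u_j$ on $i-m<j\le i$ satisfies*

$$D(\boldsymbol y_i)\le2^{-\lfloor m/n\rfloor}D(\boldsymbol y_{i-m})+4n\max_{i-m<j\le i}|\boldsymbol u_j|.$$

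*Proof.* By (6), a row-stochastic matrix does not increase $D$. If column $r$ of $P^q$ is positive, then $P^q=\epsilon\mathbb 1e_r^{\mathsf T}+(1-\epsilon)R$ with $0<\epsilon<1$ and $R$ row-stochastic. The first term contributes the same vector to every entry, so $D(P^q\boldsymbol y)\le(1-\epsilon)D(\boldsymbol y)$. Hence $D(P^n\boldsymbol y)\le\frac12D(\boldsymbol y)$ for all large $n$. Now apply $D$ to

$$\boldsymbol y_i=P^m\boldsymbol y_{i-m}+\sum_{j=0}^{m-1}P^j\boldsymbol u_{i-j},$$

and use $D(\boldsymbol u)\le2|\boldsymbol u|$ and $\sum_{j\ge0}2^{-\lfloor j/n\rfloor}=2n$. ∎

For individual agents we need one more quantity. It is the noise that agent $k\in\mathcal N^{(t)}$ receives from its neighborhood, less the team average:

$$\boldsymbol v_{k,i}=\sum_{\ell\in\mathcal N^{(t)}}\Big(a_{\ell k}^{(t)}-\frac1{K_t}\Big)\boldsymbol s_{\ell,i}.$$

Once $t$ is fixed, $\boldsymbol v_i,\boldsymbol d_i,\boldsymbol g_i,\widehat{\boldsymbol g}_i$ denote the corresponding collections over $\mathcal N^{(t)}$.

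**Theorem 1 (Learning dynamics).** *Under Assumptions 1–3 there are constants $n,C,C'$, independent of $\mu$ and $i$, such that the following holds for $\mu\in(0,1)$, $t\in\{1,2\}$ and $T=n\lceil\log_2(1/\mu)\rceil=o(\mu^{-1})$.*

*(a) Centroids. For $i\ge T$, every agent $k$ of either team satisfies $\mathbb E\|\boldsymbol w_{k,i}^{(t)}-\boldsymbol w_{c,i}^{(t)}\|^2\le C^2\mu^2$. For $i>T$,*

$$\boldsymbol w_{c,i}^{(t)}=\boldsymbol w_{c,i-1}^{(t)}-\frac\mu{K_t}\sum_{\ell\in\mathcal N^{(t)}}\widehat{\nabla J}{}_{\ell,i}^{(t)}(\boldsymbol z_{c,i-1})-\mu\boldsymbol d_{c,i},\qquad\mathbb E\|\boldsymbol d_{c,i}\|^2\le4\delta^2C^2\mu^2.\tag{7}$$

*(b) Agents. For $k\in\mathcal N^{(t)}$ and $i>2T$, the perturbation in (1) satisfies*

$$|\boldsymbol v_{k,i}|\;\le\;|\boldsymbol d_{k,i}|\;\le\;C'\mu+8n\max_{i-T\le j\le i}|\boldsymbol v_j|.\tag{8}$$

*Proof of (a).* Put $B=G+\sigma$, so that $|\widehat{\boldsymbol g}_i|\le B$. Collect all $K$ copies of action $t$ in $\mathcal W_i=(\boldsymbol w_{k,i}^{(t)})_{k\in\mathcal N}$. Recursion (3) for team $t$ and recursion (4) for team $t'$ together read

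$$\mathcal W_i=P\,\mathcal W_{i-1}+\boldsymbol u_i,\qquad|\boldsymbol u_i|\le B\mu.\tag{9}$$

For $k\in\mathcal N^{(t)}$, we have $p_{k\ell}=a_{\ell k}^{(t)}$ (zero outside the team) and $\boldsymbol u_{k,i}=-\mu\sum_\ell a_{\ell k}^{(t)}\widehat{\boldsymbol g}_{\ell,i}$. For $k\in\mathcal N^{(t')}$, we have $p_{k\ell}=a_{\ell k}^{(tt')}$ and $\boldsymbol u_{k,i}=0$.

The matrix $P$ is row-stochastic. By Assumption 1, a Markov chain with transition matrix $P$ enters $\mathcal N^{(t)}$ within $K$ steps with positive probability from any start, and it never leaves that set. If $(A^{(t)})^q$ is entrywise positive, the columns of $P^{K+q}$ indexed by $\mathcal N^{(t)}$ are therefore positive.

Choose $n$ so that Lemma 1 applies to $P$ and to $(A^{(t)})^{\mathsf T}$ for both teams. Let $D_0$ be the larger of the two initial diameters $D(\mathcal W_0)$. The lemma with $m=i$ gives

$$D(\mathcal W_i)\le C\mu\quad\text{for } i\ge T,\qquad C\triangleq D_0+4nB.\tag{10}$$

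By (6), every copy is then within $C\mu$ of the centroid, and this holds for both actions. For $i>T$, replacing $\boldsymbol z_{\ell,i-1}$ by $\boldsymbol z_{c,i-1}$ in (5) thus changes each gradient by at most $2\delta C\mu$ in the norm $|\cdot|$. This is (7). ∎

*Proof of (b).* Put $H=(A^{(t)})^{\mathsf T}$, $\Pi=\frac1{K_t}\mathbb 1\mathbb 1^{\mathsf T}$ and $\boldsymbol w_i=(\boldsymbol w_{k,i}^{(t)})_{k\in\mathcal N^{(t)}}$. Then (3) and (1) become

$$\boldsymbol w_i=H(\boldsymbol w_{i-1}-\mu\widehat{\boldsymbol g}_i),\qquad\boldsymbol d_i=\mu^{-1}(\boldsymbol w_{i-1}-\boldsymbol w_i)-\Pi\widehat{\boldsymbol g}_i.\tag{11}$$

Hence $\boldsymbol d_i=\mu^{-1}(I-H)\boldsymbol w_{i-1}+(H-\Pi)\boldsymbol g_i+\boldsymbol v_i$. The first two terms are $\mathcal F_{i-1}$-measurable and the last has conditional mean zero. Orthogonality gives the lower bound.

For the upper bound, subtract the first equation of (11) at two consecutive times and use $H\Pi=\Pi$. For $j\ge2$ this gives $\boldsymbol d_j=H\boldsymbol d_{j-1}+(H-\Pi)(\widehat{\boldsymbol g}_j-\widehat{\boldsymbol g}_{j-1})$, that is,

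$$\boldsymbol d_j=H\boldsymbol d_{j-1}+(H-\Pi)(\boldsymbol g_j-\boldsymbol g_{j-1})+\boldsymbol v_j-\boldsymbol v_{j-1}.\tag{12}$$

For $j>T$, relations (6), (9) and (10) give $|\mathcal W_j-\mathcal W_{j-1}|\le(C+B)\mu$ for both actions. By (11) and the Lipschitz property, it follows that

$$|\boldsymbol d_j|\le C+2B,\qquad|(H-\Pi)(\boldsymbol g_{j+1}-\boldsymbol g_j)|\le4\delta(C+B)\mu\qquad(j>T).$$

For $i>2T$, Lemma 1 applied to (12) with $m=T$ now yields

$$D(\boldsymbol d_i)\le C'\mu+8n\max_{i-T\le j\le i}|\boldsymbol v_j|,\qquad C'\triangleq2(C+2B)+16n\delta(C+B).$$

By (5), the entries of $\boldsymbol d_i$ average to zero. Hence $|\boldsymbol d_i|\le D(\boldsymbol d_i)$ by (6). ∎

If the gradients in (1) are evaluated at $\boldsymbol z_{k,i-1}$ instead, (10) shows that $\boldsymbol d_{k,i}$ changes by at most $2\delta C\mu$ for $i>T$. The next two corollaries therefore hold under either reading.

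**Corollary 1 (Validity of the printed form).** *Assertion (2) holds for all agents of team $t$ if and only if $\sup_{i\ge i_1}|\boldsymbol v_i|=O(\mu)$ for some $i_1=o(\mu^{-1})$. In particular, it holds with $i^o=2T+1$ when the gradients are exact, and when $A^{(t)}=\frac1{K_t}\mathbb 1\mathbb 1^{\mathsf T}$.*

*Proof.* Necessity is the lower bound in (8). Sufficiency is the upper bound, with $i^o=\max\{2T+1,\,i_1+T\}$. In both special cases $\boldsymbol v_i=0$. ∎

**Corollary 2 (Corrected form for arbitrary noise).** *Define the zero-mean process $\boldsymbol\xi_i=H\boldsymbol\xi_{i-1}+\boldsymbol v_i$ with $\boldsymbol\xi_0=0$. For every $k\in\mathcal N^{(t)}$ and $i>2T$,*

$$\mathbb E\big\|\boldsymbol d_{k,i}-(\boldsymbol\xi_{k,i}-\boldsymbol\xi_{k,i-1})\big\|^2=O(\mu^2).$$

*Proof.* Since $|\boldsymbol v_j|\le2\sigma$, Lemma 1 gives $D(\boldsymbol\xi_j)\le8n\sigma$. The collection $\boldsymbol r_j=\boldsymbol d_j-\boldsymbol\xi_j+\boldsymbol\xi_{j-1}$ obeys (12) without the $\boldsymbol v$ terms. Its entries average to zero, because those of $\boldsymbol d_j$ and $\boldsymbol v_j$ do and $H$ is doubly-stochastic. Lemma 1 with $m=T$ gives $|\boldsymbol r_i|\le D(\boldsymbol r_i)\le(C'+16n\sigma)\mu$. ∎

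## 4. Numerical Example

The failure of (2) can be checked in closed form. Take $M=1$, and give agent $k\in\mathcal N^{(t)}$ the loss $\boldsymbol x_{k,i}\,w^{(t)}$ at time $i$. The data $\boldsymbol x_{k,i}$ are independent and equal to $\pm1$ with equal probability. The true gradients vanish, and $\widehat{\nabla J}{}_{k,i}^{(t)}\equiv\boldsymbol x_{k,i}$. Assumptions 2 and 3 hold with $\sigma=1$, and the two readings of (1) coincide. On any network satisfying Assumption 1, (8) gives

$$\mathbb E\|\boldsymbol d_{k,i}\|^2\ge\sum_{\ell\in\mathcal N^{(t)}}\Big(a_{\ell k}^{(t)}-\frac1{K_t}\Big)^2.$$

The right-hand side does not depend on $\mu$. Thus (2) fails for every combination matrix other than uniform averaging.

For a check that does not use Theorem 1, take a team of two agents with self-weights $3/4$, mutual weights $1/4$ and zero initial values. By (3) and (5), the scaled deviation $\boldsymbol e_i=(\boldsymbol w_{c,i}^{(t)}-\boldsymbol w_{1,i}^{(t)})/\mu$ satisfies

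$$\boldsymbol e_i=\tfrac12\boldsymbol e_{i-1}+\tfrac14(\boldsymbol x_{1,i}-\boldsymbol x_{2,i}),\qquad\boldsymbol d_{1,i}=\boldsymbol e_i-\boldsymbol e_{i-1}.$$

Hence $\mathbb E\,\boldsymbol e_i^2=\frac16(1-4^{-i})$, and

$$\mathbb E\,\boldsymbol d_{1,i}^2=\tfrac14\,\mathbb E\,\boldsymbol e_{i-1}^2+\tfrac18=\tfrac16(1-4^{-i})$$

for every $\mu$. The agent stays within $O(\mu)$ of its centroid, as Theorem 1(a) requires. However, its deviation changes by order $\mu$ at every step, whereas (2) would require order $\mu^2$.
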